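# Approximating Graphlet Distributions in One Pass with Near-Optimal Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-graphlet distribution of a graph lists the relative frequencies of its connected induced $k$-vertex subgraphs. Bressan, Chan, Kuang and Sozio (2026) approximate it on an $n$-vertex graph stream with $O(1/c)$ passes and $\tilde O(n^{1+c})$ memory. We show that one pass is enough, and we determine the memory it requires up to logarithmic factors.

Fix $k\ge3$ and a sufficiently small constant additive error, and let the edges be inserted in arbitrary order. If the graph is promised to contain at least $\ell$ graphlets, where $1\le \ell\le n$, then $\tilde\Theta(n/\ell^{1/\lfloor k/2\rfloor})$ bits are necessary and sufficient. Thus $\tilde O(n)$ bits suffice whenever the distribution is defined. On connected graphs the optimal memory is $\tilde\Theta(n^{1-1/\lfloor k/2\rfloor})$, which is sublinear in the number of vertices. No assumption is made on degrees or density. For streams with deletions we obtain $\tilde O(n/\ell^{2/k})$ bits, which is near-optimal for even $k$.

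## 1 Introduction

Given a graph $G$, a set of $k$ vertices that induces a connected subgraph is called a *$k$-graphlet*. Grouping the $k$-graphlets by isomorphism class and normalizing the class sizes gives the *$k$-graphlet distribution*, a standard summary of the local structure of a network. We ask how much memory is needed to approximate this distribution, with additive error $\alpha$ in every coordinate, when the edges of $G$ arrive as a stream.

The existing streaming algorithms with guarantees for the whole distribution descend from the sampler of Bressan [3]. They first compute an approximate *degree-dominating order* of the vertices, and then grow random graphlets by one vertex at a time. For fixed $k$ and $\alpha$, Bourreau et al. [2] do this with $O(\log n)$ passes and $\tilde O(n)$ memory. Bressan, Chan, Kuang and Sozio [4] use $O(1/c)$ passes and $\tilde O(n^{1+c})$ memory, for any fixed $c>0$. On the negative side, deciding in $O(1)$ passes whether $G$ has any $k$-graphlet requires $\Omega(n)$ bits [2].

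Two questions remain. The first is whether the stream must be read more than once. Even if the vertex order were given for free, growing the graphlets would take about $k$ passes. The second is whether linear memory is needed on graphs with many graphlets. The bound of [2] concerns inputs that may have none, whereas a connected graph has at least $n-k+1$. We show that the answer to both questions is no, and we find the exact exponent of the memory needed in one pass.

### 1.1 Contributions

Throughout, $k\ge3$ is fixed, hidden constants may depend on $k$, and $\tilde O(\cdot)$ hides factors polylogarithmic in $n$. We write
$$h=\lfloor k/2\rfloor .$$

**Theorem 1.1.** *There is a one-pass algorithm for insertion-only streams that, given $\alpha,\delta\in(0,1)$ and an integer $1\le\ell\le n$, behaves as follows.*

- *It always uses $\tilde O\big(\alpha^{-5}\,n\,\ell^{-1/h}\log\frac2\delta\big)$ bits of memory and $\tilde O\big(\alpha^{-2}\log\frac2\delta\big)$ time per edge.*
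- *If $G$ has at least $\ell$ $k$-graphlets, then with probability at least $1-\delta$ its output is within $L_\infty$ distance $\alpha$ of the $k$-graphlet distribution of $G$.*

The choice $\ell=1$ requires only that the distribution exists. For constant $\alpha$, it already reduces the passes of [4] to one and removes the factor $n^c$ from the memory. If $G$ is connected, or has a component with $\Omega(n)$ vertices, one can take $\ell=\Omega(n)$, and the memory becomes $\tilde O(n^{1-1/h})$.

The dependence on $n$ and $\ell$ is optimal up to logarithmic factors.

**Theorem 1.2.** *For every $k\ge3$ there is $\alpha_0>0$ such that the following holds for all large $n$ and all $1\le\ell\le n$. Consider a one-pass algorithm for insertion-only streams that achieves $L_\infty$ error $\alpha_0$ with probability at least $2/3$.*

- *If it does so on all graphs with at least $\ell$ $k$-graphlets, it uses $\Omega(n/\ell^{1/h})-O(\log n)$ bits.*
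- *If it does so on all connected graphs, it uses $\Omega(n^{1-1/h})-O(\log n)$ bits.*

Our last result allows edges to be deleted.

**Theorem 1.3.** *For streams with insertions and deletions, the accuracy guarantee of Theorem 1.1 can be achieved for the final graph in one pass with $\tilde O\big(\alpha^{-(k+1)}\,n\,\ell^{-2/k}\log\frac2\delta\big)$ bits.*

For even $k$ and constant $\alpha\le\alpha_0$, this matches Theorem 1.2. Table 1 shows the first few cases.

| $k$ | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|
| Insertions only (tight) | $1$ | $n^{1/2}$ | $n^{1/2}$ | $n^{2/3}$ | $n^{2/3}$ |
| With deletions (upper bound) | $n^{1/3}$ | $n^{1/2}$ | $n^{3/5}$ | $n^{2/3}$ | $n^{5/7}$ |

*Table 1: One-pass memory on connected graphs for small constant error, omitting polylogarithmic factors.*

The main algorithm does not order the vertices. Its outline is as follows.

> **During the pass**
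>
> (a) For each degree scale, draw $k$ random vertex sets, one for each vertex of the subgraph being counted.
>
> (b) In at most $h$ of these sets, use a sketch to notice when a vertex reaches a small fraction of that scale.
>
> (c) From then on, follow the edges leading from these vertices into the other sets.
>
> **After the pass**
>
> (d) Count the stored copies, rescale, and recover the induced frequencies by inclusion–exclusion.

The difficulty lies in unbounded degrees. Vertices of high degree inflate both the variance and the number of stored edges, and they are not known in advance. We classify each copy by the number of edges that its vertices have *yet to receive* when its own edges arrive. This quantity can be computed exactly for every stored copy. It controls the variance, and it also bounds the number of copies lost through late detection in step (b).

Our bounds are tight in $n$ and $\ell$ only. The hidden constants grow quickly with $k$, and for very small $\alpha$ the algorithm of [4] can use less memory. We estimate the distribution and do not produce uniform samples.

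### 1.2 Related Work

For $k=3$, our problem amounts to estimating the global clustering coefficient. When that coefficient is a constant, and under mild conditions on the number of wedges, Jha, Seshadhri and Pinar [12] use $O(\sqrt n)$ words in one pass. Bulteau et al. [5] use $O(\sqrt m)$ words with deletions, where $m$ is the number of edges. On connected graphs, our bounds for these two settings are polylogarithmic and $\tilde O(n^{1/3})$. Multiplicative triangle counting is a different problem, for which Jayaram and Kallaugher [11] give an optimal one-pass algorithm.

For larger subgraphs, the sketch of Kane et al. [16] takes one pass, but it is small only if the subgraph is very abundant relative to $m$. The closest one-pass result is that of Kallaugher, Kapralov and Price [15]. They determine the linear-sketching complexity of counting a fixed connected subgraph in bounded-degree graphs, sampling vertices at rates that depend on their role in the subgraph. Klusowski and Wu [17] analyze vertex sampling in terms of the maximum degree. Lüderssen, Neumann and Peng [18] apply it to four-cycles that are not concentrated on few vertices, edges or wedges. Our guarantees need none of these conditions.

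We use several known ideas.

- Growing a subgraph from a sampled edge appears in [13, 19].
- Counting the occurrences of an item after a given position is due to Alon, Matias and Szegedy [1].
- Combining subsampling with heavy-hitter sketches is due to Indyk and Woodruff [10].
- The link between graphlet counts and $(k-1)$-th powers of degrees underlies [2, 3, 4].

Our lower bounds adapt the frequency-moment reduction of [1, 6] and the cycle construction of Verbin and Yu [20]. The main novelty is the algorithm that meets them.

### 1.3 Organization

Section 2 fixes notation and tools. Section 3 contains the main algorithm, which counts subgraphs given an upper bound on the number of graphlets. Section 4 treats deletions. Section 5 derives Theorems 1.1 and 1.3, and Section 6 proves Theorem 1.2.

## 2 Preliminaries

### 2.1 Notation and Computational Model

The input is a simple graph $G=(V,E)$ on the known vertex set $V=[n]$, and $d_v$ is the degree of $v$. In an *insertion-only* stream, each edge appears once. In a stream *with deletions*, an update inserts an absent edge or deletes a present one, and $G$ is the final graph. The stream is arbitrary but does not depend on the algorithm's random choices. We assume $\alpha\ge1/n$, since otherwise our memory bounds allow storing the adjacency matrix.

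Let $L_i$ be the number of $k$-graphlets in the $i$-th isomorphism class, and let $L=\sum_iL_i$. The $k$-graphlet distribution is $\mu_i=L_i/L$.

A component with $n'\ge k$ vertices contains at least $n'-k+1$ graphlets. Indeed, order its vertices so that every prefix is connected. Each vertex from the $k$-th on is then the last vertex of some graphlet.

A *pattern* is a connected graph $H$ on vertex set $[k]$, and we call its vertices *roles*. An *embedding* of $H$ is an injective map $\phi:[k]\to V$ that sends edges to edges. Let $\operatorname{emb}(H)$ be the number of embeddings, so $\operatorname{emb}(H)\le k!\,L$. If $H$ belongs to the $i$-th class, inclusion–exclusion over its non-edges gives
$$L_i=\frac1{|\operatorname{Aut}(H)|}\sum_{H'\supseteq H}(-1)^{|E(H')\setminus E(H)|}\operatorname{emb}(H'),\tag{1}$$
where $H'$ ranges over patterns.

**Definition 2.1.** A *$(\Lambda,\epsilon)$-estimator* is a one-pass algorithm that, whenever $L\le\Lambda$, returns with probability at least $3/4$ all the values $\operatorname{emb}(H)$ within additive error $O(\epsilon\Lambda)$. Its memory bound must hold on every input.

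We always take $1\le\Lambda\le2n^k$ and $\Omega(1/n)\le\epsilon\le1/(8k)$. We also put
$$\lambda=\min\{\Lambda,n\},\qquad B=(\Lambda/\lambda)^{1/(k-1)}\ge1 .$$

### 2.2 Graphlets and Degrees

Let $U$ be the set of vertices that lie in some graphlet. It contains every vertex of degree at least $k-1$. A *level* is a number $d\in\{1,2,4,\dots\}$, and $U_d=\{v\in U:d_v>d/2\}$.

**Lemma 2.2.** *Suppose $L\le\Lambda$. Then:*

*(a) $\sum_{v\in U}d_v^{k-1}\le2k^k\Lambda$.*

*(b) $\sum_d|U_d|\,d^{k-1}=O(\Lambda)$, and $U_d$ is empty if $d^{k-1}>(2k)^k\Lambda$.*

*(c) $\sum_{v\in V}d_v^t=O(nB^t)$ for $1\le t\le k-1$.*

*Proof.* A vertex together with any $k-1$ of its neighbors is a graphlet, so $\sum_v\binom{d_v}{k-1}\le kL$. For $d_v\ge k-1$ we have $d_v^{k-1}\le k^{k-1}\binom{d_v}{k-1}$, so these vertices contribute at most $k^kL$ to the sum in (a). The other vertices of $U$ contribute at most $k^{k-1}|U|\le k^kL$.

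In (b), a vertex $v\in U$ contributes a geometric series whose terms are below $(2d_v)^{k-1}$. Both claims therefore follow from (a).

Finally, (a) gives $\sum_{v\in V}d_v^{k-1}=O(\Lambda+n)=O(nB^{k-1})$. The power mean inequality yields (c). ∎

### 2.3 Sampling and Sketching Tools

Let $n^{-O(1)}\le p\le1$ be a power of two. A *$p$-sample* is a random subset of $V$ that contains each vertex with probability $p$, pairwise independently. It is represented by a hash function of $O(\log n)$ bits.

Let $V_1,\dots,V_k$ be mutually independent, where $V_i$ is a $p_i$-sample. A map $\phi:[k]\to V$ is *sampled* if $\phi(i)\in V_i$ for all $i$. For a set $\Psi$ of maps, the Horvitz–Thompson estimator [9] of $|\Psi|$ is
$$Y(\Psi)=\frac{|\{\phi\in\Psi:\phi\text{ is sampled}\}|}{p_1\cdots p_k}.$$

**Lemma 2.3.** *We have $\mathbb E[Y(\Psi)]=|\Psi|$. Suppose that, for every nonempty $J\subseteq[k]$, at most $K\prod_{i\in J}p_i$ members of $\Psi$ have any given restriction to $J$. Then $\operatorname{Var}[Y(\Psi)]\le2^kK|\Psi|$.*

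*Proof.* The expectation is immediate. Two maps that agree exactly on $J$ are both sampled with probability $\prod_{i\in J}p_i\prod_{i\notin J}p_i^2$. Such a pair contributes $0$ to the variance if $J=\emptyset$, and at most $1/\prod_{i\in J}p_i$ otherwise. Now sum over the first map, the set $J$, and the second map. ∎

**Fact 2.4 (CountSketch [7]).** *For every width $W\ge1$ and $\gamma\in(0,1/2)$ there is a random linear sketch with $O(W\log\frac1\gamma)$ counters, specified by $O(\log\frac1\gamma)$ pairwise independent hash functions, with the following property. For any fixed vector $f$ and coordinate $j$, it estimates $f_j$ within $\|f\|_2/\sqrt W$ with probability at least $1-\gamma$. Updates and queries take $O(\log\frac1\gamma)$ operations.*

## 3 Counting Embeddings in One Pass

This section considers insertion-only streams and proves the following.

**Theorem 3.1.** *There is a $(\Lambda,\epsilon)$-estimator that uses $\tilde O(\epsilon^{-5}n/\lambda^{1/h})$ bits and $\tilde O(\epsilon^{-2})$ time per edge.*

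### 3.1 A Simple Approach for Bounded Degrees

We start with an informal explanation of the exponent. Suppose all degrees are $O(1)$ and $L=\Theta(n)$, and consider the edges of one copy of $H$ as they arrive. An edge that touches an earlier edge of the copy can be collected by watching the vertices found so far. The other edges form a matching, so there are at most $h$ of them. If we start watching from each edge with probability $p$, we find about $np^h$ copies and store about $np$ edges. The choice $p\approx n^{-1/h}$ gives memory $n^{1-1/h}$.

This fails when the copies are concentrated on a few vertices of high degree, because the sample may miss those vertices. We therefore treat each degree scale separately and use a sketch to decide where to start watching.

### 3.2 From Bounded to Arbitrary Degrees

For an edge $e$ at a vertex $v$, let $\operatorname{past}(v,e)$ be the number of edges at $v$ that arrive no later than $e$. Let $\operatorname{fut}(v,e)$ be the number that arrive no earlier than $e$.

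**Definition 3.2.** The *type* of an embedding $\phi$ of $H$ is the tuple $\tau=(H,\sigma,d,\rho)$ defined as follows.

- $\sigma$ is the order on $E(H)$ in which the image edges arrive.
- $d$ is the least level such that $\operatorname{fut}(v,e)\le d$ for every image edge $e$ and both its endpoints $v$.
- $\rho$, the *hub*, is the least role such that $\operatorname{fut}(\phi(\rho),e)>d/2$ for some image edge $e$ at $\phi(\rho)$.

Let $\Phi_\tau$ be the set of embeddings of type $\tau$. Note that $\phi(\rho)\in U_d$ for every $\phi\in\Phi_\tau$. Each level has $O(1)$ possible types.

Embeddings of level $d$ can be counted as though the maximum degree were $d$.

**Lemma 3.3.** *Fix a type $\tau$ and images for the roles in a set $J\subseteq[k]$. The number of embeddings in $\Phi_\tau$ with these images is*

- *at most $d^{k-|J|}$ if $J\ne\emptyset$;*
- *at most $|U_d|\,d^{k-|J|-1}$ if $\rho\notin J$.*

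*Proof.* For the first bound, place the remaining roles one at a time, always choosing a role $j$ adjacent in $H$ to a placed role $i$. The edge $\phi(i)\phi(j)$ is among the last $d$ edges at $\phi(i)$, so there are at most $d$ choices for $\phi(j)$. For the second bound, choose $\phi(\rho)\in U_d$ and apply the first bound to $J\cup\{\rho\}$. ∎

**Seeds and anchors.** Fix a type, and let $e_i$ be the $\sigma$-first edge of $H$ at role $i$. An edge $ij$ is a *seed* if $e_i=e_j=ij$. Seeds are pairwise disjoint, so there are at most $h$ of them.

The *anchor* of a seed is its endpoint closer to the hub in $H$, with ties broken by index. If $j$ is not an anchor, its *parent* $\pi(j)$ is the other endpoint of $e_j$. By definition,
$$\text{either $e_j$ is a seed with anchor $\pi(j)$, or $e_{\pi(j)}$ strictly precedes $e_j$.}\tag{2}$$
Hence following parents always leads to an anchor, and the roles form a forest rooted at the anchors.

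**Embeddings that can be ignored.** Call a type *relevant* if
$$\epsilon\Lambda/n\le d^{k-1}\le(2k)^k\Lambda .$$
There are $O(\log n)$ relevant types. Call $\phi\in\Phi_\tau$ *premature* if some seed $aa'$ with anchor $a$ satisfies
$$\operatorname{past}\big(\phi(a),\,\phi(a)\phi(a')\big)<3\epsilon d .$$

**Lemma 3.4.** *If $L\le\Lambda$, then $O(\epsilon\Lambda)$ embeddings are premature or have a type that is not relevant.*

*Proof.* Types with $d^{k-1}>(2k)^k\Lambda$ are empty by Lemma 2.2(b). Lemma 3.3 gives $|\Phi_\tau|\le nd^{k-1}$. Summing a geometric series, the types with $d^{k-1}<\epsilon\Lambda/n$ contain $O(\epsilon\Lambda)$ embeddings.

Now fix a type and a seed $aa'$ with anchor $a$. We count the embeddings that are premature because of this seed. A shortest path from $\rho$ to $a$ in $H$ avoids $a'$, since $a'$ is no closer to $\rho$ than $a$ is. Place first $\rho$, then the roles along this path, then $a'$, and then the remaining roles as in Lemma 3.3.

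There are at most $|U_d|$ choices for the hub. There are fewer than $3\epsilon d$ choices for $a'$, by the definition of premature. Every other role has at most $d$ choices. The count is therefore at most $3\epsilon|U_d|d^{k-1}$. By Lemma 2.2(b), the sum over all seeds and types is $O(\epsilon\Lambda)$. ∎

**Sampling rates.** For a relevant type, put $x=d^k/\Lambda$ and
$$q_i=\begin{cases}x^{1/h}&\text{if $x\le1$ and $i$ is an anchor,}\\ x&\text{if $x>1$ and $i=\rho$,}\\ 1&\text{otherwise.}\end{cases}$$
Let $p_i$ be the largest power of two not exceeding $\min\{1,q_i/d\}$. Relevance gives $x/d=O(1)$, so $p_i=\Theta(q_i/d)$.

**Lemma 3.5.** *If $L\le\Lambda$ and $\tau$ is relevant, then $\operatorname{Var}[Y(\Psi)]=O(\Lambda|\Psi|)$ for every $\Psi\subseteq\Phi_\tau$.*

*Proof.* We verify the condition of Lemma 2.3 with $K=O(\Lambda)$. Let $J\ne\emptyset$.

If $x\le1$, then $\prod_{i\in J}q_i\ge x$, because there are at most $h$ anchors. The same inequality holds if $x>1$ and $\rho\in J$. In both cases the first bound of Lemma 3.3 suffices, since
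$$\frac{d^{k-|J|}}{\prod_{i\in J}p_i}=O(d^k/x)=O(\Lambda).$$

If $x>1$ and $\rho\notin J$, then $\prod_{i\in J}p_i=\Theta(d^{-|J|})$. The second bound of Lemma 3.3, divided by this product, is $O(|U_d|d^{k-1})=O(\Lambda)$. ∎

The next inequality is what makes these rates affordable. Let $\theta=\max\{x,x^{1/h}\}$.

**Lemma 3.6.** *For every relevant type, $(B/d)^s\le1/\epsilon$ for all $0\le s\le k-1$, and*
$$\theta B^2/d^3=O\big(\epsilon^{-1}\lambda^{-1/h}\big).$$

*Proof.* If $\Lambda\le n$, then $B=1\le d$. Otherwise $B^{k-1}=\Lambda/n\le d^{k-1}/\epsilon$. This proves the first claim.

For the second, recall that $\Lambda=\lambda B^{k-1}$. If $x>1$, then $\theta B^2/d^3=d^{k-3}B^2/\Lambda$. Every level with $d^{k-1}\le(2k)^k\Lambda$ satisfies
$$\frac{d^{k-3}B^2}{\Lambda}=O\big(B^2\Lambda^{-2/(k-1)}\big)=O\big(\lambda^{-2/(k-1)}\big),\tag{3}$$
and this suffices because $2/(k-1)\ge1/h$.

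If $x\le1$, then
$$\theta B^2/d^3=\lambda^{-1/h}\,B^{2-(k-1)/h}\,d^{k/h-3}.$$
For $k=2h+1$, this equals $\lambda^{-1/h}d^{1/h-1}\le\lambda^{-1/h}$. For $k=2h$, it equals $\lambda^{-1/h}B^{1/h}/d\le\lambda^{-1/h}B/d\le\lambda^{-1/h}/\epsilon$. ∎

### 3.3 The Estimator and Its Analysis

Algorithm 1 makes $R=\lceil\epsilon^{-2}\rceil$ independent *runs* for each relevant type. A run has its own samples $V_1,\dots,V_k$, drawn at the rates above. It keeps sets $A_i\subseteq V_i$, initially empty. We call $(i,v)$ an *active pair* if $v\in A_i$. Each active pair has a counter $c_i(v)$, which starts at zero.

All runs share one CountSketch of a vector $f$. This vector has a coordinate for each run, each anchor $a$ of that run, and each $v\in V$. If $v\in V_a$, the coordinate equals the current degree of $v$ divided by the level of the run. Otherwise it is zero. The sketch has width
$$W=\big\lceil C\epsilon^{-5}\,n\,\lambda^{-1/h}\log n\big\rceil$$
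and failure probability $\gamma=n^{-C}$, for a large constant $C$.

> **Algorithm 1: Count-Embeddings$(\Lambda,\epsilon)$**
>
> When an edge $e$ arrives, update the sketch of $f$. Then do the following in every run.
>
> 1. For each anchor $a$ and each $v\in e\cap V_a$: if the estimate of the corresponding coordinate of $f$ is at least $2\epsilon$, add $v$ to $A_a$.
> 2. For each non-anchor $j$ and each orientation $(u,v)$ of $e$: if $u\in A_{\pi(j)}$ and $v\in V_j$, add $v$ to $A_j$.
> 3. Increment $c_i(v)$ for each active pair $(i,v)$ with $v\in e$.
> 4. For each $ij\in E(H)$ and each orientation $(u,v)$ of $e$: if $(i,u)$ and $(j,v)$ are active, store a *record* containing these two pairs, their current counters, and the arrival time of $e$.
>
> If the total number of active pairs and records exceeds $W$, abort and return zeros.
>
> At the end of the stream, call an injective map $\phi$ *recorded* by a run if, for every $ij\in E(H)$, the run has a record with the pairs $(i,\phi(i))$ and $(j,\phi(j))$.
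>
> 5. In each run of type $\tau$, let $X$ be the number of recorded maps in $\Phi_\tau$, divided by $p_1\cdots p_k$.
> 6. For each $H$, return the sum of $X/R$ over all runs whose type has pattern $H$.

Step 5 can be carried out exactly. A recorded map is an embedding, and the arrival times give its order $\sigma$. For a record of an edge $e$ that contains the pair $(i,v)$, the value $\operatorname{fut}(v,e)$ is the final counter $c_i(v)$ minus the recorded counter, plus one. So the type of every recorded map is known. Enumerating the maps takes polynomial time and $O(\log n)$ extra bits.

*Proof of Theorem 3.1.* There are $O(\epsilon^{-2}\log n)$ runs, and each takes $\tilde O(1)$ time per edge. The abort rule keeps the memory within $\tilde O(W)$ bits on every input. It remains to prove accuracy when $L\le\Lambda$.

**Proof structure.** We analyze the algorithm without the abort rule. We show that, with good probability, the sketch is always accurate and the rule would never be triggered. We then place the output between two Horvitz–Thompson estimators that do not depend on the sketch.

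**Accuracy of the sketch.** Every anchor has $p_a\le\theta/d$. By Lemmas 2.2(c) and 3.6, the expected contribution of one run to the final value of $\|f\|_2^2$ is
$$\sum_{a}p_a\sum_v\frac{d_v^2}{d^2}=O\Big(\frac{n\theta B^2}{d^3}\Big)=O\big(\epsilon^{-1}n\lambda^{-1/h}\big).$$
Sum over the runs and apply Markov's inequality. For large $C$, with probability at least $15/16$ the final vector satisfies $\|f\|_2^2\le\epsilon^2W$. The coordinates only increase, so this bound then holds at all times.

Once the samples are fixed, the successive vectors $f$ do not depend on the sketch. We can therefore apply Fact 2.4 with a union bound over the polynomially many times and coordinates. Except with further probability $1/16$, every estimate is within $\epsilon$ of its true value. Call this event $\mathcal A$. Under $\mathcal A$, every anchor $a$ satisfies:

(i) If $v\in A_a$, then $d_v\ge\epsilon d$.

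(ii) If $v\in V_a$ and $\operatorname{past}(v,e)\ge3\epsilon d$, then $v\in A_a$ after step 1 for the edge $e$.

**Memory.** A *witness* in a run is a sequence $(i_0,v_0),\dots,(i_t,v_t)$ such that:

- the roles are distinct and $i_0$ is an anchor;
- $v_0,\dots,v_t$ is a walk in $G$ with $d_{v_0}\ge\epsilon d$;
- $v_s\in V_{i_s}$ for every $s$.

Assume $\mathcal A$. By (i) and step 2, each active pair $(i,u)$ ends a witness whose roles form the forest path from an anchor to $i$. Next consider a record with pairs $(i,u)$ and $(j,v)$. One of the two roles, say $j$, is not an ancestor of the other. Appending $(j,v)$ to the witness of $(i,u)$ gives a witness whose last two pairs identify the record. Hence the number of active pairs and records is at most twice the number of witnesses.

We bound the unconditional expected number of witnesses in a run. There are $O(1)$ sequences of roles, each with $t\le k-1$. Distinct roles use independent samples. So a given walk meets the last condition with probability $\prod_sp_{i_s}\le\theta/d^{t+1}$, even if it repeats vertices.

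The number of walks that meet the second condition is at most
$$(t+1)\sum_{v:\,d_v\ge\epsilon d}d_v^t .$$
To see this, choose the position and identity of a vertex of largest degree on the walk, and extend from it in both directions.

For $y\ge\epsilon$ and $0\le t\le k-1$ we have $y^t\le\epsilon^{-2}y^2+y^{k-1}$. Apply this with $y=d_v/d$ and use Lemma 2.2(c). The expected number of witnesses in the run is
$$O\left(\frac{n\theta}{d}\Big(\epsilon^{-2}(B/d)^2+(B/d)^{k-1}\Big)\right)=O\Big(\epsilon^{-2}\,\frac{n\theta B^2}{d^3}\Big)=O\big(\epsilon^{-3}n\lambda^{-1/h}\big),$$
where both steps use Lemma 3.6. For large $C$, Markov's inequality shows that all runs together have at most $W/2$ witnesses, except with probability $1/16$. If this bound and $\mathcal A$ both hold, the algorithm does not abort.

**Correctness.** Every recorded map is sampled. Conversely, assume $\mathcal A$ and let $\phi\in\Phi_\tau$ be sampled and not premature. We claim that each pair $(i,\phi(i))$ is active once steps 1 and 2 have processed the image of $e_i$.

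For an anchor $a$, the edge $e_a$ is its seed, and (ii) shows that the pair is already active after step 1. For a non-anchor $j$, use induction along $\sigma$. By (2), the pair $(\pi(j),\phi(\pi(j)))$ is active when step 2 begins for the image of $e_j$. That step then activates $(j,\phi(j))$, which proves the claim.

It follows that step 4 stores every edge of $\phi$, so $\phi$ is recorded. Let $\Phi'_\tau$ be the set of embeddings in $\Phi_\tau$ that are not premature. Under $\mathcal A$, every run satisfies
$$Y(\Phi'_\tau)\le X\le Y(\Phi_\tau).$$

Sum these inequalities over the runs with pattern $H$ and divide by $R$. The output for $H$ lies between two random variables $Z^-$ and $Z^+$. By Lemma 3.4, both have expectation within $O(\epsilon\Lambda)$ of $\operatorname{emb}(H)$. By Lemma 3.5 and the independence of the samples, both have variance
$$O\big(\Lambda\operatorname{emb}(H)/R\big)=O(\epsilon^2\Lambda^2).$$
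Apply Chebyshev's inequality with a union bound over the $O(1)$ patterns. All these variables are within $O(\epsilon\Lambda)$ of their targets, except with probability $1/16$. The four failure probabilities add up to $1/4$. ∎

## 4 Streams with Deletions

Algorithm 1 relies on the arrival order, which is not informative when edges can be deleted. We replace it by two estimators whose states are linear functions of the edge set.

**Theorem 4.1.** *For streams with deletions there is a $(\Lambda,\epsilon)$-estimator that uses $\tilde O(\epsilon^{-(k+1)}n/\lambda^{2/k})$ bits.*

Plain vertex sampling works if all degrees are at most about $\Lambda^{1/k}$ [15, 17]. We show that vertices of much larger degree matter only for the star $K_{1,k-1}$, whose count depends on the degrees alone. Put $D=\Lambda^{1/k}/\epsilon$, and call an embedding *heavy* if its image contains a vertex of degree above $D$.

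**Lemma 4.2.** *If $L\le\Lambda$ and $H$ is not a star, then $H$ has $O(\epsilon\Lambda)$ heavy embeddings.*

*Proof.* Fix a role $i$ and a vertex $v\in U$ with $d_v>D$. We count the embeddings in which $\phi(i)=v$ has the largest degree in the image. As $H$ is connected and not a star, some role $j\ne i$ has degree at least two. Extend two edges at $j$ to a spanning tree of $H$, and root it at $i$. Then $j$ has a child.

Placing the roles along this tree shows that at most $\epsilon d_v^{k-1}$ of these embeddings have $d_{\phi(j)}\le\epsilon d_v$.

For the others, Lemma 2.2(a) leaves $O(\Lambda/(\epsilon d_v)^{k-1})$ choices for $\phi(j)$. This is $O(\epsilon d_v)$, because $\Lambda<(\epsilon d_v)^k$. Each of the remaining $k-2$ roles has at most $d_v$ choices, so the count is again $O(\epsilon d_v^{k-1})$.

Summing over $i$ and $v$ with Lemma 2.2(a) completes the proof. ∎

*Proof of Theorem 4.1.* All structures below have sizes fixed in advance, so the memory bound holds on every input. For the analysis, assume $L\le\Lambda$. We choose the constants so that the $O(1)$ failure events have total probability at most $1/4$.

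**Patterns other than stars.** Make $\lceil\epsilon^{-(k+1)}\rceil$ independent runs. Each draws $k$ independent $p$-samples $V_1,\dots,V_k$, with $p=\Theta(\Lambda^{-1/k})$. Let $E'$ be the set of edges of $G$ that, in some run, join $V_i$ to $V_j$ for some $i\ne j$. By Lemma 2.2(c), each run contributes in expectation
$$O(|E|p^2)=O(nB\Lambda^{-2/k})=O(n\lambda^{-2/k})$$
edges. By Markov's inequality, we may assume $|E'|\le s$ for a fixed $s=O(\epsilon^{-(k+1)}n\lambda^{-2/k})$.

To recover $E'$, identify the vertex pairs with distinct elements of a prime field of size between $n^2$ and $2n^2$. Maintain $|E'|$ and the first $s$ power sums of the elements of $E'$. These can be updated under insertions and deletions. When $|E'|\le s$, they determine $E'$ by Newton's identities.

From $E'$ we compute, in each run, the estimator $Y$ for the set of all embeddings of $H$. We return the average over the runs. By Lemma 4.2 and Markov's inequality, heavy embeddings contribute $O(\epsilon\Lambda)$ both to $\operatorname{emb}(H)$ and to this average.

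At most $D^{k-|J|}$ of the other embeddings share a given restriction to a nonempty set $J$. So Lemma 2.3 applies to them with $K=O(\epsilon^{1-k}\Lambda)$. Their contribution to the average has variance $O(\epsilon^2\Lambda^2)$, and Chebyshev's inequality gives the required accuracy.

**Stars.** If $H$ is a star, then $\operatorname{emb}(H)=\sum_vg(d_v)$, where $g(y)=y(y-1)\cdots(y-k+2)$. For each level $d$, define
$$g_d(y)=g(y)\cdot\max\{0,\,1-|\log_2(y/d)|\}$$
for $y>0$, and $g_d(y)=0$ otherwise. Then $\sum_dg_d=g$ on the nonnegative integers. Each $g_d$ vanishes outside $(d/2,2d)$, is bounded by $O(d^{k-1})$, and is $O(d^{k-2})$-Lipschitz. By Lemma 2.2(b), only levels with $d^{k-1}\le(2k)^k\Lambda$ contribute.

For each such level, draw $R=\lceil\epsilon^{-2}\rceil$ independent samples at rate $p_d=\Theta(d^{k-1}/\Lambda)$. Consider the sum of $g_d(d_v)/(Rp_d)$ over all samples and all their vertices $v$. Its expectation is $\operatorname{emb}(H)$. Since $g_d/p_d=O(\Lambda)$, its variance is $O(\Lambda\operatorname{emb}(H)/R)=O(\epsilon^2\Lambda^2)$. It remains to approximate this sum.

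Keep one CountSketch of the vector that has an entry $d_v/d$ for each sample and each of its vertices. By Lemma 2.2(c) and (3), its expected squared norm is
$$R\sum_dp_d\cdot O(nB^2/d^2)=O\big(\epsilon^{-2}n\lambda^{-2/(k-1)}\log n\big).$$
By Markov's inequality and Fact 2.4, width $\tilde O(\epsilon^{-4}n\lambda^{-2/(k-1)})$ suffices to estimate every sampled degree within $\epsilon d$. This fits the claimed memory. Round each estimate to the nearest integer and use it in place of $d_v$.

The rounded estimate is exact if $\epsilon d<1/2$. Otherwise it is within $2\epsilon d$ of $d_v$. A term can therefore change only if $d\ge1/(2\epsilon)\ge4k$ and $d_v>d/2-2\epsilon d\ge d/4$, which together imply $v\in U_{d/2}$. The change is $O(\epsilon d^{k-1}/(Rp_d))$.

The sum of these bounds over the sampled vertices has expectation
$$O\Big(\epsilon\sum_{d\ge2}|U_{d/2}|\,d^{k-1}\Big)=O(\epsilon\Lambda).$$
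A last application of Markov's inequality completes the proof. ∎

## 5 Approximating the $k$-Graphlet Distribution

We now remove the need to know $\Lambda$. An estimator has no guarantee when $\Lambda<L$, so Algorithm 2 selects the largest guess that is consistent with its own estimate.

> **Algorithm 2: One-Pass-Distribution$(\alpha,\delta,\ell)$**
>
> 1. For each guess $\Lambda\in\{\ell,2\ell,4\ell,\dots\}$ with $\Lambda\le2n^k$, run in parallel $O(\log\frac n\delta)$ independent $(\Lambda,\epsilon)$-estimators, where $\epsilon$ is a small constant times $\alpha$.
> 2. For each guess, take the median estimate of every $\operatorname{emb}(H)$. Apply (1) and replace negative results by zero. This gives values $\hat L_i$; let $\hat L=\sum_i\hat L_i$.
> 3. Select the largest guess with $\hat L\ge\Lambda/4$ and return $\hat\mu_i=\hat L_i/\hat L$. If there is no such guess, return any distribution.

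*Proof of Theorems 1.1 and 1.3.* Use the estimator of Theorem 3.1 or Theorem 4.1, respectively. Every guess has $\lambda\ge\ell$, which gives the stated resource bounds.

Suppose $L\ge\ell$. By a Chernoff bound and a union bound, with probability at least $1-\delta$ all medians for all guesses $\Lambda\ge L$ have error $O(\epsilon\Lambda)$. Formula (1) has $O(1)$ terms. So, for a suitable choice of $\epsilon$, each such guess satisfies
$$\sum_i|\hat L_i-L_i|\le\alpha\Lambda/8 .$$

Some guess lies in $[L,2L)$, and it has $\hat L\ge\Lambda/2-\Lambda/8\ge\Lambda/4$. The selected guess is therefore at least $L$. For that guess,
$$|\hat\mu_i-\mu_i|\le\frac{|\hat L_i-L_i|+\mu_i|L-\hat L|}{\hat L}\le\frac{\alpha\Lambda/4}{\Lambda/4}=\alpha .\qquad∎$$

The algorithm does not need to know the length of the stream. In the insertion-only case, replacing $\delta$ by $\delta/n^2$ therefore makes it accurate simultaneously on every prefix that has at least $\ell$ graphlets.

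## 6 Lower Bounds

We prove Theorem 1.2 by two reductions from communication problems. For odd $k$, the hard task is to detect one vertex of high degree. For even $k$, it is to detect $k$-cycles. Throughout, $M$ is the memory of the algorithm in bits.

### 6.1 Padding the Instances

Both reductions build a *core* graph on $n_0=\lfloor n/(4k)\rfloor$ fixed vertices. We add fixed edges so that the promise holds.

First, add a disjoint clique on $s$ vertices, where $s$ is least with $Q:=\binom sk\ge\ell$. Then $Q\le(k+1)\ell$ and $s^k=O(\ell)$, so $s\le n_0$ for large $n$. For the first part of Theorem 1.2, leave the remaining vertices isolated.

For the second part, set $\ell=n$ and add a path through the remaining vertices, of which there are at least $2kn_0$. Number the vertices of the core and the clique, and join the $i$-th of them to the $(ki)$-th vertex of the path. The resulting graph is connected.

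In both variants the graph has at least $\ell$ graphlets and satisfies the following.

**(P1)** Every cycle of length at most $k$ lies in the core or in the clique.

**(P2)** If the core has maximum degree at most $2$ and at most $2k\ell$ graphlets, then $L\le C_0\ell$, where $C_0$ depends only on $k$.

Property (P1) holds because a cycle that visits the path must use at least $k$ path edges and two joining edges. Property (P2) is immediate in the first variant. In the connected variant, growing each graphlet from its vertex of largest degree gives
$$L\le(k-1)!\sum_vd_v^{k-1}=O(n+s^k)=O(n).$$

### 6.2 Odd $k$

**Fact 6.1 (Chakrabarti, Khot and Sun [6]).** *Suppose $t\ge2$ players hold subsets of $[N]$. The sets are either pairwise disjoint, or have one element common to all and are otherwise disjoint. If the players speak once each, in order, then distinguishing these cases with a sufficiently small constant error requires $\Omega(N/t)$ bits in total.*

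Let $N=\lfloor n_0/3\rfloor$, and let $t$ be least with $\binom t{k-1}\ge2C_0\ell$. Then $t=O(\ell^{1/(k-1)})$, so $t\le N$ for large $n$.

The core has $N$ item vertices and $2N$ leaves. Each player joins each of its items to the next unused leaf and feeds these edges to the algorithm. It then passes on the memory state and the number of leaves used. At most $N+t\le2N$ leaves are needed. The last player adds the padding.

The core is a forest, so by (P1) the graph has exactly $Q$ copies of $K_k$.

- If the sets are disjoint, the core is a matching. By (P2), the frequency of $K_k$ is at least $Q/(C_0\ell)$.
- Otherwise, the core contains a star with $t$ leaves. Then $L\ge2C_0\ell$, and the frequency of $K_k$ is at most $Q/(2C_0\ell)$.

These bounds differ by at least $1/(2C_0)$. For small $\alpha_0$, a majority vote over $O(1)$ copies of the algorithm distinguishes the cases with the error required by Fact 6.1. Hence $t(M+\log n)=\Omega(N/t)$, and
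$$M\ge\Omega\big(n/\ell^{2/(k-1)}\big)-O(\log n).$$
For odd $k$ we have $2/(k-1)=1/h$, which proves Theorem 1.2 in this case.

### 6.3 Even $k$

Let $k=2h$ with $h\ge2$. We need a sparse version of the Boolean Hidden Hypermatching problem of [20]. Its analysis is the Fourier argument of [8, 20], which we include to make the dependence on the sparsity explicit.

**Fact 6.2 (Kahn, Kalai and Linial [14]).** *Let $Z\subseteq\{0,1\}^N$ have size at least $2^{N-c}$. For $S\subseteq[N]$, let $b(S)$ be the average of $(-1)^{\sum_{i\in S}z_i}$ over $z\in Z$. Then $\sum_S\eta^{|S|}b(S)^2\le4^{\eta c}$ for every $\eta\in[0,1]$.*

**Lemma 6.3.** *Let $1\le T\le N/(100h)$. Choose, independently and uniformly, a string $z\in\{0,1\}^N$, a bit $\beta$, and a sequence of disjoint $h$-subsets $I_1,\dots,I_T$ of $[N]$. Alice receives $z$. Bob receives the subsets and the bits $w_j=\beta\oplus\bigoplus_{i\in I_j}z_i$. If one $M$-bit message from Alice lets Bob output $\beta$ with probability at least $2/3$, then $M+7>N/(100\,T^{1/h})$.*

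*Proof.* Put $c=M+7$ and suppose $c\le N/(100\,T^{1/h})$. By averaging, we may assume that the protocol is deterministic. Except with probability $2^{-7}$, the set $Z$ of strings that produce Alice's message has size at least $2^{N-c}$. Fix such a message. For $r\ge1$, Fact 6.2 with $\eta=\min\{1,r/c\}$ gives
$$\sum_{|S|=r}b(S)^2\le\Big(\frac{4\max\{r,c\}}r\Big)^r .$$

Given the subsets, let $P$ be the distribution of their $T$ parities when $z$ is uniform in $Z$. Let $\mathcal U$ be uniform on $\{0,1\}^T$. By the Cauchy–Schwarz inequality and Parseval's identity,
$$\|P-\mathcal U\|_1^2\le\sum_{\emptyset\ne J\subseteq[T]}b\Big(\bigcup_{j\in J}I_j\Big)^2 .$$
When $|J|=t$, the union is a uniformly random set of size $ht$. Using $\binom Tt\le(eT/t)^t$ and $\binom N{ht}\ge(N/(ht))^{ht}$, we obtain
$$\mathbb E\,\|P-\mathcal U\|_1^2\le\sum_{t=1}^T\left(\frac{eT}t\Big(\frac{4\max\{ht,c\}}N\Big)^h\right)^t .$$

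The expression in the outer parentheses is at most
$$e\cdot\max\big\{(4hT/N)^h,\ T(4c/N)^h\big\}\le e/25^2 .$$
So the sum is below $0.01$, and $\mathbb E\|P-\mathcal U\|_1\le0.1$.

Bob must distinguish $P$ from its shift by the all-ones vector. Their total variation distance is at most $\|P-\mathcal U\|_1$. His success probability is therefore at most $\frac12+0.05+2^{-7}<\frac23$, a contradiction. ∎

Set $N=\lfloor n_0/4\rfloor$ and $T=\min\{\ell,\lfloor N/(100h)\rfloor\}$, so that $T=\Theta(\ell)$. The core has vertices $u_i^a$ and $v_i^a$, for $i\in[N]$ and $a\in\{0,1\}$.

Alice inserts the edges $u_i^a\,v_i^{a\oplus z_i}$ for all $i$ and $a$, and sends the memory state to Bob. For each $I_j=\{i_1<\dots<i_h\}$ and each $a$, Bob inserts
$$v_{i_r}^a\,u_{i_{r+1}}^a\quad(1\le r<h)\qquad\text{and}\qquad v_{i_h}^a\,u_{i_1}^{a\oplus w_j}.$$
He then adds the padding.

Starting at $u_{i_1}^a$ and alternating between Alice's and Bob's edges, one reaches $u_{i_1}^{a\oplus\beta}$ after $k$ steps. Apart from isolated edges and vertices, the core therefore consists of:

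- $2T$ disjoint cycles of length $k$, if $\beta=0$;
- $T$ disjoint cycles of length $2k$, if $\beta=1$.

In both cases the core has at most $2kT\le2k\ell$ graphlets. If $\beta=0$, then by (P2) the induced $k$-cycle has frequency at least $2T/(C_0\ell)=\Omega(1)$. If $\beta=1$, then by (P1) it has frequency zero, since a clique has no induced $k$-cycle for $k\ge4$.

For small $\alpha_0$, the algorithm thus reveals $\beta$ with probability at least $2/3$. Lemma 6.3 gives $M\ge\Omega(n/\ell^{1/h})-7$, which completes the proof of Theorem 1.2. ∎

## 7 Conclusion

For fixed $k$ and small constant error, the one-pass memory needed to approximate the $k$-graphlet distribution of an insertion-only stream is $\tilde\Theta(n/\ell^{1/\lfloor k/2\rfloor})$, where $\ell\le n$ is the promised number of graphlets. The problem therefore requires neither a degree-dominating order nor repeated access to the edges. On connected graphs, it does not require linear memory either.

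We leave open the optimal dependence on $\alpha$ and $k$. We also leave open whether deletions increase the exponent for odd $k$, where Theorems 1.2 and 1.3 do not match.
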